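# Sparse Affine Sampling under Outliers and Bounded Noise: Exact Resolution Limit and Optimal Reference Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Hong and Wu recover a $K$-sparse signal in $\mathbb C^N$ from affine intensities corrupted by either outliers or bounded noise, and they recommend reference points on a circle. This paper finds the limit of such schemes when both corruptions occur together. Suppose that each column of the sensing matrix has at most $d$ nonzero entries, all of magnitude $\phi_c$, and that the biases have magnitude at most $b_{\max}$. Suppose also that the noise is at most $\epsilon$ outside $\beta d$ arbitrary outliers, where $\beta<1/2$. We prove that every such design confuses two signals that differ in one entry by $C(\beta)\epsilon/(\phi_cb_{\max})$, where $C(\beta)$ is given by an explicit triangular system. The constant is sharp for every $\beta$. Any larger constant is achieved with $\mathcal O(K^2\log N)$ measurements and a polynomial-time decoder, or with $\mathcal O(K\log(eN/K))$ measurements when decoding time is unrestricted. An optimal distribution of reference points consists of $\lceil 1/(2-4\beta)\rceil$ equally spaced concentric rings. A single circle is optimal precisely when $\beta\le1/4$, and near $\beta=1/2$ its noise amplification is of the order of the square of the optimum. The main step is an exact solution, for every width, of the problem of fractionally covering a disk by strips of that width.

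# I. INTRODUCTION

## A. Overview

In sparse affine phase retrieval, a $K$-sparse signal $\mathbf s\in\mathbb C^N$ is observed through

$$y_m=|\underline{\boldsymbol\phi}_m\mathbf s+b_m|^2+v_m,\qquad m=1,\dots,M,\tag{1}$$

where $\underline{\boldsymbol\phi}_m$ is the $m$th row of a sensing matrix $\boldsymbol\Phi$, $b_m$ is a known bias, and $v_m$ is noise. Yang, Hong and Wu [1] take $\boldsymbol\Phi$ sparse, so that most of the $d$ measurements involving an entry $s_n$ involve no other nonzero entry. Each such measurement reports the distance from $s_n$ to a *reference point* $-b_m/\phi_{m,n}$.

Two noise models are treated separately in [1]. Outliers are corrected by a majority rule, provided that no three reference points are collinear. Bounded noise is handled by least squares, and the resulting error bound is smallest for reference points spread evenly over a circle. In that case the bound is $\epsilon/(\phi_cb_{\max})$ per entry.

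This choice optimizes an upper bound for one decoder. It leaves open what the best decoder and design can achieve, and whether the circle remains a good choice when outliers accompany the bounded noise.

## B. Paper Contribution

We measure a design by its *resolution* $\Delta$, the largest entrywise distance between two $K$-sparse signals that can produce the same data. The minimax entrywise error lies between $\Delta/2$ and $\Delta/\sqrt3$. We consider matrices whose nonzero entries share one magnitude. This class contains the construction of [1, Sec. V], on-off masks, and phase-only masks. Write $\beta$ for the ratio of the number of outliers to the column weight $d$.

1) *Optimal reference points.* For every width $w$, we find a probability measure on the unit disk that minimizes the largest mass of a strip of width $w$. It is carried by the circles of radii $1,1-w,1-2w,\dots$ Unless $2/w$ is an integer, all these circles except the innermost are forced, and so are their masses (Theorem 3.1).

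2) *Lower bound.* For all $M$, $N$, $K$ and $d$, every design in the class has $\Delta\ge C(\beta)\epsilon/(\phi_cb_{\max})$. Here $C(\beta)=1/\cos^2(\pi\beta)$ for $\beta\le1/4$, and $C(\beta)\sim1/(1-2\beta)$ as $\beta\to1/2$. Biases of equal magnitude incur at least the constant $1/\cos^2(\pi\beta)$ for every $\beta$, which is of order $(1-2\beta)^{-2}$ (Theorems 3.2 and 4.1).

3) *Matching constructions.* For fixed $\beta$, every constant above $C(\beta)$ is achieved by an on-off matrix of the type used in [1], with $\mathcal O(K^2\log N)$ rows and a polynomial-time entrywise decoder. It is also achieved by a random matrix of small constant density with $\mathcal O(K\log(eN/K))$ rows, for which we give no efficient decoder (Theorems 5.1 and 5.2). Neither result assumes that the nonzero signal entries are large.

## C. Connection to Previous Works

Injectivity of affine intensity measurements was studied in [2]. Stable recovery from $\mathcal O(K\log(eN/K))$ phaseless measurements is known for dense random designs, both with biases [3] and without them [4]. What Theorem 5.2 adds at this number of measurements is the optimal constant under mixed noise.

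Recovering one entry is a trilateration problem. Localization with corrupted beacons is treated in [5], [6], and [7] selects anchors for bounded-noise localization through their scatter matrix. We know of no earlier determination of the optimal anchor distribution under both kinds of noise.

The closest geometric result is the Moese–Tarski solution of the plank problem for a disk; see [8]. It uses Archimedes' measure, with density $1/(2\pi\sqrt{1-|p|^2})$, under which a strip of width $w$ has mass at most $w/2$. This solves our strip problem when $2/w$ is an integer, and Theorem 3.1 solves it for all widths. The fractional planks of [9] and the partial coverings of [10] concern other objectives, namely total width and covered volume. Our problem is also the strip analogue of the cookie-cutter game, in which a point hidden in a disk is sought with a smaller disk. That game has no solution on finitely many radii when the searching disk is small [11], whereas ours has one for every width. The answer resembles the ring-shaped optimal inputs of peak-limited Gaussian channels [12].

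Our proof borrows two classical devices: sweeping a measure inward (balayage), and Marchaud's form of a half-order derivative [13].

## D. Paper Organization and Notation List

Section II sets up the problem. Section III solves the strip problem, Section IV gives the lower bound, and Section V gives the constructions. Section VI concludes, and the proofs are in the appendices.

The closed unit disk is $\mathbb D$. A *strip of width $w$* is a set $\{p\in\mathbb C:\mathrm{Re}(e^{-i\theta}p)\in[t,t+w]\}$. For a measure $\mu$ and an interval $I$, we write $\mu[I]=\mu\{p:\mathrm{Re}\,p\in I\}$. The uniform probability measure on the circle $|p|=u$ is $\sigma_u$, and $\sigma_0$ is the point mass at $0$. For $u>0$, the real part under $\sigma_u$ has density and tail

$$f_u(t)=\frac{1\{|t|<u\}}{\pi\sqrt{u^2-t^2}},\qquad a(t,u)=\frac1\pi\arccos\frac tu .$$

Throughout, $\arccos$ is extended by $0$ above $1$ and by $\pi$ below $-1$.

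# II. PROBLEM STATEMENT AND BASIC ASSUMPTIONS

Let $1\le K\le N$, and let $\mathcal C_n$ be the support of the $n$th column of $\boldsymbol\Phi$.

*Assumption 1:* For every $n$, $|\mathcal C_n|\le d$ and $|\phi_{m,n}|=\phi_c$ for $m\in\mathcal C_n$. For every $m$, $|b_m|\le b_{\max}$.

*Assumption 2:* The inequality $|v_m|\le\epsilon$, where $\epsilon>0$, holds for all but at most $K_v$ indices $m$.

Put $F_m(\mathbf s)=|\underline{\boldsymbol\phi}_m\mathbf s+b_m|^2$. Two signals are *confusable* if they give the same $\mathbf y$ for some admissible noise vectors. This happens exactly when

$$\#\{m:|F_m(\mathbf s)-F_m(\mathbf s')|>2\epsilon\}\le2K_v.\tag{2}$$

Necessity is clear. For sufficiency, divide the counted indices between the two outlier sets, and let $y_m$ be the midpoint of the two intensities at every other index.

The resolution and the minimax entrywise error are

$$\Delta=\sup\{\|\mathbf s-\mathbf s'\|_\infty:\mathbf s,\mathbf s'\text{ are $K$-sparse and confusable}\},\qquad \mathcal E=\inf_{\hat{\mathbf s}}\sup_{\mathbf s,\mathbf v}\|\hat{\mathbf s}(\mathbf y)-\mathbf s\|_\infty .$$

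By Jung's theorem, a planar set of diameter $\Delta$ lies in a disk of radius $\Delta/\sqrt3$. Applying this to the values of each entry that are consistent with $\mathbf y$ gives the second inequality in

$$\Delta/2\le\mathcal E\le\Delta/\sqrt3.\tag{3}$$

The first is the triangle inequality. If $K_v\ge d/2$, then $\Delta=\infty$.

We state bounds in the unit $\epsilon_0=\epsilon/(\phi_cb_{\max})$. Replacing $\mathbf s$ by $\phi_c\mathbf s/b_{\max}$ and $\mathbf y$ by $\mathbf y/b_{\max}^2$ reduces every statement to the case $\phi_c=b_{\max}=1$. All proofs use this normalization. The reference points $p_m=-b_m/\phi_{m,n}$ of a column then lie in $\mathbb D$.

For distinct $s,s'\in\mathbb C$,

$$|s-p|^2-|s'-p|^2=2\,\mathrm{Re}\Big((s-s')^*\Big(\frac{s+s'}2-p\Big)\Big).\tag{4}$$

The absolute value of (4) is at most $2\epsilon$ exactly on the strip of width $2\epsilon/|s-s'|$ around the perpendicular bisector of $s$ and $s'$. A good design must therefore keep every thin strip lightly populated.

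# III. OPTIMAL PLACEMENT OF REFERENCE POINTS

For a probability measure $\mu$ on $\mathbb D$, let $Q_\mu(w)$ be the supremum of its masses over all strips of width $w$. Given $0<w\le2$, set

$$J=\lceil1/w\rceil-1,\qquad R_j=1-jw\quad(0\le j\le J+1),$$

so that $R_J>0\ge R_{J+1}$. Define $\lambda_0,\dots,\lambda_J$ by the triangular system

$$\sum_{j=0}^{l}\lambda_j\arccos\frac{R_{l+1}}{R_j}=(l+1)\pi,\qquad l=0,\dots,J,\tag{5}$$

and put

$$\Gamma(w)=\frac1{\lambda_0+\dots+\lambda_J},\qquad \mu_w=\Gamma(w)\sum_{j=0}^J\lambda_j\sigma_{R_j}.\tag{6}$$

*Theorem 3.1:* Let $0<w\le2$. All the $\lambda_j$ are positive, and the following hold.

1) Every probability measure on $\mathbb D$ gives mass at least $\Gamma(w)$ to some strip of width $w$.

2) $Q_{\mu_w}(w)=\Gamma(w)$. Thus $\Gamma(w)=\min_\mu Q_\mu(w)$.

3) If $2/w$ is not an integer, every minimizer gives mass $\Gamma(w)\lambda_j$ to the circle of radius $R_j$ for each $j<J$. Its remaining mass lies in the closed disk of radius $R_J$.

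*Proof:* See Appendix A. ∎

The proof constructs a weighted family of strips of width $w$, of total weight $1/\Gamma(w)$, that covers each point of $\mathbb D$ with weight at least one. Part 2) shows that no lighter family does so. Hence $1/\Gamma(w)$ is the fractional covering number of the disk by such strips.

*Theorem 3.2:* The function $\Gamma$ is a continuous, strictly increasing bijection from $(0,2]$ onto $(0,1]$. For $0\le\beta<1/2$, define

$$w_\beta=\Gamma^{-1}(1-2\beta),\qquad C(\beta)=2/w_\beta.\tag{7}$$

Then $\mu_{w_\beta}$ has $\lceil1/(2-4\beta)\rceil$ rings, and

$$\Big\lfloor\frac1{1-2\beta}\Big\rfloor\le C(\beta)\le\frac1{1-2\beta}.\tag{8}$$

Moreover, $C(\beta)=1/\cos^2(\pi\beta)$ for $\beta\le1/4$, and $C(\beta)<1/\cos^2(\pi\beta)$ for $\beta>1/4$.

*Proof:* See Appendix B. ∎

A new ring thus emerges from the center each time $\beta$ passes one of $1/4,\,3/8,\,5/12,\dots$ In the range $1/4\le\beta\le1/3$, that is, $2/3\le w\le1$, the system (5) gives

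$$\frac1{\Gamma(w)}=2+\frac{\arccos(2w-1)}{\arccos(1-w)}.$$

Table I compares $C(\beta)$ with the constants of the two classical distributions. The entries are evaluated from the formulas above.

TABLE I. NOISE AMPLIFICATION OF THREE REFERENCE DISTRIBUTIONS.

| $\beta$ | Rings | Optimum $C(\beta)$ | Circle, $1/\cos^2(\pi\beta)$ | Archimedes, $1/(1-2\beta)$ |
|---|---|---|---|---|
| $0$ | 1 | 1 | 1 | 1 |
| $1/8$ | 1 | 1.17 | 1.17 | 1.33 |
| $1/4$ | 1 | 2 | 2 | 2 |
| $0.3132$ | 2 | 2.50 | 3.26 | 2.68 |
| $3/8$ | 2 | 4 | 6.83 | 4 |
| $0.45$ | 5 | 10 | 40.9 | 10 |

# IV. LOWER BOUND ON THE RESOLUTION

*Theorem 4.1:* Let Assumptions 1 and 2 hold with $K_v\ge\beta d$, where $0\le\beta<1/2$.

1) Every design satisfies $\Delta\ge C(\beta)\epsilon_0$.

2) If $|b_m|=b_{\max}$ for all $m$, then $\Delta\ge\epsilon_0/\cos^2(\pi\beta)$.

3) If the condition $|\phi_{m,n}|=\phi_c$ is relaxed to $|\phi_{m,n}|\le\phi_c$, part 1) remains true for $\beta\le1/4$. Under this relaxed condition, $\mathcal E\ge\epsilon_0/\sqrt3$ for every $K_v\ge0$.

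*Proof:* See Appendix C. ∎

Part 2) applies to every realization of the random design in [1], whatever the decoder. Part 3) covers the bounded-noise setting of [1], where $K_v=0$. It shows that no design or decoder improves the entrywise bound $\epsilon_0$ by more than a factor $\sqrt3$. By (3) and the next section, this factor can be approached.

# V. CONSTRUCTION OF $\boldsymbol\Phi$ AND $\mathbf b$

## A. On-Off Matrices with an Entrywise Decoder

Fix $0<w\le2$. Choose nonnegative integers $d_j\le d\,\Gamma(w)\lambda_j+1$ with sum $d$, and place $d_j$ equally spaced points on the circle of radius $R_j$. Call the resulting points $p_1,\dots,p_d$.

Following Kautz and Singleton [14], take $N$ words of length $d$ over $\{1,\dots,q\}$, any two of which agree in at most $r$ positions. Index the $M=dq$ rows by pairs $(k,x)$, and set

$$\phi_{(k,x),n}=\phi_c\,1\{\text{word $n$ has symbol $x$ in position $k$}\},\qquad b_{(k,x)}=-b_{\max}p_k.\tag{9}$$

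Every column has weight $d$ and the same reference points. Two column supports share at most $r$ rows, as in [1, Assumption 1].

For each $n$, define

$$\mathcal F_n=\Big\{s\in\mathbb C:\ \big|y_m-|\phi_cs+b_m|^2\big|\le\epsilon\text{ for all but at most $K_v+Kr$ indices }m\in\mathcal C_n\Big\}.$$

The decoder outputs $\hat s_n=0$ if $0\in\mathcal F_n$, and any point of $\mathcal F_n$ otherwise.

*Theorem 5.1:* Under Assumption 2, suppose that

$$2K_v+2Kr+3\lceil1/w\rceil<(1-\Gamma(w))\,d.\tag{10}$$

Then the design (9) has $\Delta\le2\epsilon_0/w$. For every $K$-sparse $\mathbf s$, the decoder satisfies

$$\|\hat{\mathbf s}-\mathbf s\|_\infty\le2\epsilon_0/w,\qquad \operatorname{supp}\hat{\mathbf s}\subseteq\operatorname{supp}\mathbf s,$$

and it uses $\mathcal O(Nd^3)$ arithmetic operations and square roots. For fixed $0\le\beta<1/2$ and $C>C(\beta)$, and for $N\ge2$, condition (10) can be met with $w=2/C$ and all $K_v\le\beta d$, using $d=\mathcal O(K\log N)$ and $M=\mathcal O(K^2\log N)$.

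*Proof:* See Appendix D. ∎

In particular, the support is found exactly when all nonzero entries exceed $2\epsilon_0/w$ in magnitude. This threshold vanishes with $\epsilon$, whereas the one in [1, Theorem 4.3] always exceeds $2b_{\max}/\phi_c$.

## B. Random Matrices with Fewer Rows

In the second design, the entries of $\boldsymbol\Phi/\phi_c$ equal $+1$ and $-1$ with probability $\alpha/2$ each, and equal $0$ otherwise. The entries of $\mathbf b/b_{\max}$ are drawn from $\mu_w$. All of these variables are independent.

*Theorem 5.2:* Fix $0\le\beta<1/2$, $C>C(\beta)$, and $w\in(2/C,w_\beta)$. For every sufficiently small fixed $\alpha>0$, there are constants $A,c>0$, depending only on $\beta,C,w,\alpha$, with the following property. If $M\ge AK\log(eN/K)$, then with probability at least $1-e^{-cM}$ the design has $\Delta\le C\epsilon_0$ for all $K_v\le\beta d$, where $d$ is its largest column weight.

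*Proof:* See Appendix E. ∎

Since $C(\beta)$ is continuous, Theorems 4.1 and 5.1 identify it as the best possible constant under Assumption 1. Theorem 5.2 shows that approaching it does not require a number of rows quadratic in $K$.

# VI. CONCLUSION

For matrices whose nonzero entries have equal magnitude, the best resolution under mixed noise is $C(\beta)\epsilon/(\phi_cb_{\max})$, and concentric rings of reference points approach it. The circle proposed in [1] is an optimal distribution up to $\beta=1/4$ and is suboptimal beyond it.

Three questions remain open. For $\beta>0$, we determine the minimax error $\mathcal E$ only within the factor $2/\sqrt3$ in (3). For $\beta>1/4$, we have not determined the best constant for matrices with unequal entry magnitudes. Finally, our constructions do not cover bounded $d-2K_v$, where the design problem becomes the Motzkin–Schmidt strip problem [15].

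# APPENDIX A
## PROOF OF THEOREM 3.1

For $0\le l,j\le J$, let $I_l=[R_{l+1},R_l]$ and $P_{l,j}=\sigma_{R_j}[I_l]$. Then $P_{l,j}=0$ for $j>l$, and $P_{l,l}>0$. Subtracting consecutive equations in (5) gives the first system below. We define $c_0,\dots,c_J$ by the second:

$$\sum_{j\le l}P_{l,j}\lambda_j=1\quad(0\le l\le J),\qquad\sum_{l\ge j}c_lP_{l,j}=1\quad(0\le j\le J).\tag{11}$$

Evaluating $\sum_{l,j}c_lP_{l,j}\lambda_j$ in two ways gives $\sum_lc_l=\sum_j\lambda_j$. Define

$$h(u)=\sum_lc_l\,\sigma_u[I_l]-1,\qquad H(t)=\sum_j\lambda_j\,\sigma_{R_j}[t,t+w]-1.$$

We use three lemmas, proved after the main argument.

*Lemma A.1:* All $\lambda_j$ and all $c_l$ are positive.

*Lemma A.2:* We have $h\ge0$ on $[0,1]$. If $2/w$ is not an integer, then $h>0$ on $(R_{l+1},R_l)$ for every $l<J$.

*Lemma A.3:* We have $H\le0$ on $\mathbb R$.

Let $\mu$ be a probability measure on $\mathbb D$. Let $\bar\mu_l$ be the mean, over uniform $\theta$, of the mass of the strip $\{\mathrm{Re}(e^{-i\theta}p)\in I_l\}$. By Fubini's theorem and Lemma A.2,

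$$\sum_lc_l\,\bar\mu_l=1+\int h(|p|)\,d\mu(p)\ge1.\tag{12}$$

The $c_l$ are positive and sum to $1/\Gamma(w)$, so part 1) follows. Since $\mu_w$ is rotation invariant, Lemma A.3 gives part 2).

If $\mu$ is a minimizer, (12) forces $\int h(|p|)\,d\mu=0$ and $\bar\mu_l=\Gamma(w)$ for all $l$. When $2/w$ is not an integer, Lemma A.2 confines $\mu$ to the circles of radii $R_0,\dots,R_{J-1}$ and the disk of radius $R_J$. The equations $\bar\mu_l=\Gamma(w)$ for $l<J$ form a triangular system for the masses of those circles. By (11), its solution is $\Gamma(w)\lambda_j$. This proves part 3). □

In the proofs of the lemmas, put $t_*=-R_{J+1}=w-R_J\in[0,w)$. Note that $R_j>w$ for $j<J$. We also use two elementary facts.

- (F1) While $[t,t+w]\subseteq[-u,u]$, the mass $\sigma_u[t,t+w]$ is convex in $t$ and strictly increasing in $|t+w/2|$. This holds because $f_u$ is even and strictly convex on $(-u,u)$.
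- (F2) If $I\subseteq[-u,u]$ has positive length and $u'>u$, then $\sigma_{u'}[I]<\sigma_u[I]$.

*[Proof of Lemma A.1]:* For $j<l$, both $I_l$ and $I_{l-1}$ lie in $[-R_j,R_j]$, and the midpoint of $I_l$ is closer to $0$. Thus $P_{l,j}<P_{l-1,j}$ by (F1). Starting from $\lambda_0>0$, induction and (11) give

$$P_{l,l}\lambda_l=\sum_{j<l}(P_{l-1,j}-P_{l,j})\lambda_j>0.\tag{13}$$

Next, $P_{l,j-1}<P_{l,j}$ for $1\le j\le l$. This follows from (F2), unless $l=j=J$ and $t_*>R_J$, in which case $P_{J,J}=1>P_{J,J-1}$. Starting from $c_J>0$, downward induction gives

$$P_{j-1,j-1}c_{j-1}=\sum_{l\ge j}c_l(P_{l,j}-P_{l,j-1})>0.\qquad\square$$

*[Proof of Lemma A.2]:* By (11), $h(R_j)=0$ for $0\le j\le J$. On $[0,R_J]$ we have $h(u)=c_J\sigma_u[I_J]-1$, where $\sigma_0[I_J]=1$ and $\sigma_u[I_J]=1-a(t_*,u)$ for $u>0$. Hence $h$ is nonincreasing, and therefore nonnegative, on this interval.

We now move outward. Let $R=R_{l+1}$ with $l<J$, and suppose that $h\ge0$ on $[0,R]$. We show that $h(u)/a(R,u)$ is nonincreasing on $(R,R+w]$. Since it vanishes at $R+w=R_l$, this gives $h\ge0$ on that interval.

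*Case 1: $t_*>R$.* Then $R=R_J$ and $c_J=1$, so

$$\frac{h(u)}{a(R,u)}=c_{J-1}-1-\frac{a(t_*,u)}{a(R,u)}.$$

For $0<t<u$ and $\theta=\arccos(t/u)$, we have $\partial_u\log a(t,u)=\cot\theta/(u\theta)$, which is strictly increasing in $t$. The last quotient in the display is therefore zero up to $u=t_*$ and strictly increasing afterwards. As $t_*<R+w$, we even obtain $h>0$ on $(R,R+w)$.

*Case 2: $t_*\le R$.* Then $I_{l+1},\dots,I_J\subseteq[-R,R]$. For $0<x<R<u$, let

$$\omega_u(x)=\frac{2x\sqrt{u^2-R^2}}{\pi(u^2-x^2)\sqrt{R^2-x^2}}.$$

For $|t|<R$, substitute $\xi=x^2$ in the standard integral

$$\int_{t^2}^{R^2}\frac{d\xi}{(u^2-\xi)\sqrt{(R^2-\xi)(\xi-t^2)}}=\frac{\pi}{\sqrt{(u^2-t^2)(u^2-R^2)}}.$$

This yields $f_u(t)=\int_0^Rf_x(t)\,\omega_u(x)\,dx$. Integrating over $[-R,R]$ gives $\int_0^R\omega_u=1-2a(R,u)$. Integrating over the intervals $I_k$ with $k>l$ gives $\sum_{k>l}c_k\sigma_u[I_k]=\int_0^R(1+h)\,\omega_u$. The only other contribution to $h(u)$ is $c_l\,a(R,u)$, so

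$$\frac{h(u)}{a(R,u)}=c_l-2+\int_0^Rh(x)\,\frac{\omega_u(x)}{a(R,u)}\,dx.\tag{14}$$

Writing $u=R/\cos\theta$ with $0<\theta<\pi/2$, we find

$$\frac{\omega_u(x)}{a(R,u)}=\frac{xR}{\sqrt{R^2-x^2}}\cdot\frac{\sin2\theta}{\theta}\cdot\frac1{R^2-x^2\cos^2\theta}.$$

This is strictly decreasing in $\theta$, hence in $u$. Therefore (14) is nonincreasing. It is strictly decreasing if $h$ is positive on some subinterval of $(0,R)$.

Finally, if $2/w$ is not an integer, then $t_*\notin\{0,R_J\}$. If $t_*<R_J$, then $h>0$ on $[0,R_J)$. If $t_*>R_J$, then $h>0$ on $(R_J,R_{J-1})$ by Case 1. In both situations all the later steps are strict. □

*[Proof of Lemma A.3]:* Let $f=\sum_j\lambda_jf_{R_j}$. The function $H$ is absolutely continuous, and $H'(t)=f(t+w)-f(t)$ almost everywhere. It vanishes at $R_1,\dots,R_{J+1}$. It is nonpositive on $[R_1,\infty)$ and equals $-1$ on $[1,\infty)$. Since $H(-w-t)=H(t)$, it suffices to consider $t\ge-w/2$. If $J=0$, (F1) gives $H\le H(R_1)=0$ on $[-w/2,R_1]$, and we are done. Assume from now on that $J\ge1$.

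*Step 1: negative $t$.* On $[-w/2,R_J]$, the terms of $H$ with $j<J$ are convex and increasing by (F1). Let $t_0=-\min(t_*,R_J)$. Then $H(t_0)=0$, because $H(-R_J)=H(-t_*)=0$ by symmetry.

On $[-w/2,t_0]$, the term $j=J$ is nondecreasing by (F1) if $t_*\le R_J$, and it is constant otherwise. Hence $H\le0$ there. On $[t_0,R_J]$, that term equals $\lambda_Ja(t,R_J)$, which is convex for $t\le0$. Hence $H$ is convex on $[t_0,0]$.

Suppose that $\max H>0$. By the above, the maximum is attained at some $x_1\ge0$. If $x_1=0$, then $t_0<0$ and $H$ is differentiable at $0$. Convexity then gives $H'(0)>0$, which is impossible at a maximum. Thus $0<x_1<R_1$, and $x_1$ is none of the $R_j$.

*Step 2: a monotone transform.* For $x\ge0$, define

$$D(x)=\int_x^\infty\frac{2t\,(f(t)-f(t+w))}{\sqrt{t^2-x^2}}\,dt.$$

We claim that $D$ is nonincreasing on $[0,R_J)$ and on each $[R_{l+1},R_l)$ with $l<J$. For $0\le x<R$ and continuous $\psi$, the substitution $t^2=x^2+\xi(R^2-x^2)$ gives

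$$\int_x^\infty\frac{2t\,f_R(t)\psi(t)}{\sqrt{t^2-x^2}}\,dt=\frac1\pi\int_0^1\frac{\psi\big(\sqrt{x^2+\xi(R^2-x^2)}\big)}{\sqrt{\xi(1-\xi)}}\,d\xi.\tag{15}$$

The left side is zero for $x\ge R$. Taking $\psi=1$ shows that the contribution of $f(t)$ to $D$ is constant on each of the stated intervals.

For $t>0$ we have $f_{R_J}(t+w)=0$. For $j<J$ and $R=R_{j+1}$,

$$f_{R_j}(t+w)=f_R(t)\,\psi(t),\qquad\psi(t)=\sqrt{\frac{R+t}{R+t+2w}}.$$

This $\psi$ is increasing, so (15) is increasing in $x$ on $[0,R)$. These terms enter $D$ with the negative coefficients $-\lambda_j$. The claim follows.

*Step 3: a maximum principle.* The derivative $H'$ is bounded on a right neighborhood of every $x\ge0$. Integration by parts therefore gives $D(0)=2(H(0)+1)$ and, for $x>0$,

$$D(x)=2(H(x)+1)+\int_x^\infty\big(H(x)-H(t)\big)\kappa(x,t)\,dt,\qquad\kappa(x,t)=\frac{2x^2}{(t^2-x^2)^{3/2}}.\tag{16}$$

The kernel $\kappa(x,t)$ is positive and increasing in $x\in(0,t)$.

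If $x_1<R_J$, then (16) gives $D(x_1)>2(H(x_1)+1)\ge D(0)$. This contradicts Step 2.

Otherwise $x_1\in(R_{l+1},R_l)$ for some $l<J$. Let $x_2$ be the largest zero of $H$ in $[R_{l+1},x_1)$, so that $H>0$ on $(x_2,x_1]$. Put $H^-=\max(-H,0)$. Since $H(x_1)$ is the positive maximum, $H(x_1)-H(t)\ge H^-(t)$ for all $t$. Thus

$$D(x_2)\le2+\int_{x_1}^\infty H^-(t)\,\kappa(x_2,t)\,dt\le2+\int_{x_1}^\infty H^-(t)\,\kappa(x_1,t)\,dt<D(x_1).$$

This again contradicts Step 2. Hence $H\le0$. □

# APPENDIX B
## PROOF OF THEOREM 3.2

*Continuity.* While $J$ stays fixed, the $P_{l,j}$ and hence the $\lambda_j$ depend continuously on $w$. It remains to consider $w\uparrow1/J$ with $J\ge1$. In this limit, $\lambda_0,\dots,\lambda_{J-1}$ tend to the weights for the width $1/J$. The intervals $I_J$ and $I_{J-1}$ tend to mirror images of each other, and $P_{J,J}\ge1/2$. So (13) gives $\lambda_J\to0$, and $\Gamma$ is continuous.

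*Monotonicity.* Let $w<w'\le2$. The measure $\mu_{w'}$ gives every strip of width $w$ mass at most $\Gamma(w')$. It gives strictly less to $[1-w,1]$, because its outer ring has positive mass on $[1-w',1-w]$. Applying (12) for the width $w$ to $\mu_{w'}$ yields $1<\Gamma(w')/\Gamma(w)$.

*Values.* The disk is covered by $\lceil2/w\rceil$ parallel strips of width $w$. Under Archimedes' measure, every one-dimensional projection is uniform on $[-1,1]$. Therefore

$$1/\lceil2/w\rceil\le\Gamma(w)\le w/2 .$$

In particular, $\Gamma(2/n)=1/n$ for all integers $n\ge1$. With continuity and monotonicity, this proves the bijection and (8). It also shows that $w_\beta\ge1/n$ exactly when $1-2\beta\ge1/(2n)$. The number of rings is thus $\lceil1/w_\beta\rceil=\lceil1/(2-4\beta)\rceil$.

For $w\ge1$, (5) gives $\Gamma(w)=\arccos(1-w)/\pi$. Hence $w_\beta=2\cos^2(\pi\beta)$ for $\beta\le1/4$. On $[1/4,1/2]$, the function $\cos^2(\pi\beta)$ is strictly convex and agrees with $1-2\beta$ at both ends. It is therefore smaller than $1-2\beta$ in between, and (8) gives the last assertion. □

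# APPENDIX C
## PROOF OF THEOREM 4.1

We use signals supported on one index $n$, so only the rows in $\mathcal C_n$ can count in (2). We may assume that $\mathcal C_n$ is nonempty, since otherwise $\Delta=\infty$.

1) Apply Theorem 3.1 to the empirical measure of the reference points of column $n$. Some strip of width $w_\beta$ misses at most $2\beta|\mathcal C_n|\le2K_v$ of them. Let $s$ and $s'$ be mirror images in its center line, at distance $2\epsilon/w_\beta$. They are confusable by (2) and (4).

2) Let $w=2\cos^2(\pi\beta)$. A uniformly rotated copy of the strip $\{\mathrm{Re}\,p\in[1-w,1]\}$ contains a given point of the unit circle with probability $\arccos(1-w)/\pi=1-2\beta$. Some rotation thus misses at most $2K_v$ reference points, and we conclude as in part 1).

3) Let $w=w_\beta\ge1$ and $t=1-w/2\in[0,1/2]$. Put $s_\pm=(t\pm\epsilon/w)e^{i\theta}$ with $\theta$ uniform. Fix a row and write $\varphi=|\phi_{m,n}|\le1$. The two intensities differ by $(4\epsilon/w)X$, where

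$$X=t\varphi^2+\varphi|b_m|\cos\theta'$$

and $\theta'$ is uniform. We always have $X\ge-w/2$, because

$$w/2+t\varphi^2-\varphi=(1-\varphi)\big(1-t(1+\varphi)\big)\ge0 .$$

The event $X>w/2$ requires $\cos\theta'>w-1$, which has probability $2\beta$. For some $\theta$, therefore, at most $2\beta d\le2K_v$ intensities differ by more than $2\epsilon$. Hence $\Delta\ge|s_+-s_-|=2\epsilon/w_\beta$.

For the last claim, take the vertices of an equilateral triangle with side $\epsilon$ and center $0$. They have equal moduli, so in each row their intensities differ pairwise by at most $2\epsilon$. One vector $\mathbf y$ is thus consistent with all three, without outliers. Any estimate is at distance at least $\epsilon/\sqrt3$ from one of them. □

# APPENDIX D
## PROOF OF THEOREM 5.1

A strip meets a circle in at most two arcs. An arc of normalized length $\ell$ contains at most $\ell d_j+1$ of $d_j$ equally spaced points. By Theorem 3.1, the number of points $p_k$ in a strip $S$ of width $w$ is therefore at most

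$$\sum_j\big(d_j\sigma_{R_j}(S)+2\big)\le d\,\Gamma(w)+3\lceil1/w\rceil.\tag{17}$$

At most $Kr$ rows of $\mathcal C_n$ involve another nonzero entry, and at most $K_v$ are outliers. Hence $s_n\in\mathcal F_n$ for every $K$-sparse signal consistent with $\mathbf y$.

Suppose that $s,s'\in\mathcal F_n$ and $|s-s'|>2\epsilon/w$. By (4), at least $d-2K_v-2Kr$ of the points $p_k$ lie in a strip of width $w$. This contradicts (10) and (17). So $\mathcal F_n$ has diameter at most $2\epsilon/w$, which proves both error bounds. If $s_n=0$, then $0\in\mathcal F_n$ and $\hat s_n=0$.

The set $\mathcal F_n$ is nonempty and compact. It is defined by $d$ closed annuli, possibly degenerate, which have at most $2d$ bounding circles. Take a boundary point of $\mathcal F_n$, which lies on one of these circles. Sliding it along that circle until it first meets a different circle keeps it in every annulus that contained it. It therefore suffices to test $0$, the intersection points of distinct circles, and one point on each circle. These are $\mathcal O(d^2)$ tests, each of cost $\mathcal O(d)$.

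For the last assertion, let $w=2/C$, $\delta=(1-2\beta-\Gamma(w))/4>0$, and $q=\lceil2eK/\delta\rceil$. By the Chernoff bound, two independent uniform words agree in at least $\delta d/K$ positions with probability at most $2^{-\delta d/K}$. If $d\ge2K\delta^{-1}\log_2N$, a union bound provides $N$ words with $Kr\le\delta d$. Condition (10) then holds as soon as $2\delta d>3\lceil1/w\rceil$. □

# APPENDIX E
## PROOF OF THEOREM 5.2

The following lemma replaces the isolation of entries used in Appendix D. It is proved after the main argument.

*Lemma E.1:* For every $\eta\in(0,1)$, there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $N$, and all $\mathbf z\in\mathbb C^N$, a random row satisfies

$$\Pr\big(|\underline{\boldsymbol\phi}\,\mathbf z|\ge(1-\eta)\|\mathbf z\|_\infty\big)\ge(1-\eta)\alpha .$$

Since $Cw>2$ and $1-\Gamma(w)>2\beta$, we can fix $\eta\in(0,1)$ such that

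$$(1-\eta)Cw\ge2,\qquad(1-\eta)(1-\Gamma(w))-\eta>2\beta(1+\eta).\tag{18}$$

Let $\alpha\le\alpha_0$. Take $K$-sparse signals $\mathbf s,\mathbf s'$ whose difference $\mathbf z=\mathbf s-\mathbf s'$ satisfies $\|\mathbf z\|_\infty>C\epsilon$. Condition on a row for which the event in Lemma E.1 occurs. By (4), the biases $b_m$ with $|F_m(\mathbf s)-F_m(\mathbf s')|\le2\epsilon$ form a strip of width $2\epsilon/|\underline{\boldsymbol\phi}_m\mathbf z|\le w$. The bias is independent of the row, so Theorem 3.1 gives

$$\Pr\big(|F_m(\mathbf s)-F_m(\mathbf s')|>2\epsilon\big)\ge(1-\eta)(1-\Gamma(w))\,\alpha.\tag{19}$$

To make this uniform in $\mathbf s$ and $\mathbf s'$, we use two published results.

- For $n\ge\ell$, any $n$ real polynomials of degree at most $g$ in $\ell$ variables have at most $(8egn/\ell)^\ell$ sign patterns. This is Warren's bound in the form given in [16].
- Suppose that a class of events picks out at most $\Pi$ subsets of any $M$ points. For $M$ i.i.d. samples, the probability that some event in the class has empirical frequency more than $\xi$ away from its probability is at most $8\Pi e^{-M\xi^2/32}$ [17, Theorem 12.5].

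Fix the two supports. On $M$ given rows and biases, the events in (19) are determined by the signs of $2M$ quadratics in $4K$ real variables. For $M\ge2K$, we may thus take $\Pi=(eN/K)^{2K}(8eM/K)^{4K}$. Set $\xi=\eta\alpha$.

Also, by the Chernoff bound, $d\le(1+\eta)\alpha M$ except with probability at most $Ne^{-\eta^2\alpha M/3}$. For $A$ large enough, the two failure probabilities sum to at most $e^{-cM}$. Outside these events, (18) and (19) show that every such pair differs by more than $2\epsilon$ in more than

$$2\beta(1+\eta)\alpha M\ge2\beta d\ge2K_v$$

rows. By (2), the pair is not confusable. □

*[Proof of Lemma E.1]:* We may assume that $z_n=1=\|\mathbf z\|_\infty$. Put $x_k=\mathrm{Re}\,z_k$ and $Y=\sum_{k\ne n}\phi_kx_k$, so that $|\underline{\boldsymbol\phi}\,\mathbf z|\ge|\phi_n+Y|$.

If $\operatorname{Var}Y\le\eta^3$, Chebyshev's inequality gives $\Pr(|Y|\le\eta)\ge1-\eta$. The event $\phi_n\ne0$ is independent of $Y$ and has probability $\alpha$, so the claim follows.

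Otherwise, set

$$L=\lceil8/\eta^3\rceil,\qquad\nu=\frac{\eta^3}{2L},\qquad\alpha_0=\frac12\Big(\frac{\nu}{16}\Big)^L .$$

Each term of $Y$ has variance at most $\alpha\le\nu$, and $\operatorname{Var}Y>2L\nu$. We can therefore greedily form $L$ disjoint partial sums $Y_1,\dots,Y_L$ with variances $V_l\in[\nu,2\nu]$.

Since $|x_k|\le1$, we have $\mathbb EY_l^4\le3V_l^2+V_l\le4V_l$. The Paley–Zygmund inequality gives $\Pr(Y_l^2\ge V_l/4)\ge9V_l/64$. By symmetry, $\Pr(Y_l\ge\sqrt\nu/2)\ge\nu/16$.

The remaining part of $\phi_n+Y$ is symmetric and independent of $Y_1,\dots,Y_L$. Hence, with probability at least $\alpha_0\ge\alpha$, we have $\phi_n+Y\ge L\sqrt\nu/2\ge1$. □
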